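\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nk}[1]{\mathcal{N}_{\kappa}(#1)}
\newcommand{\Fk}[1]{\mathcal{N}_{\kappa}^{-1}(#1)}
\newcommand{\amax}{a^{\max}}
\newcommand{\smin}{\underline{\sigma}}

\begin{document}

\title{Self-limiting interference yields optimal local policy gradients in radar networks of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized multi-agent reinforcement learning (MARL) replaces the global policy gradient with one that each agent can form from its neighborhood. For power allocation among $n$ radars, Suttle, Sharma, and Sadler bounded the resulting error by $O(n^2/g^2+n\varepsilon_\kappa)$, where $g$ is a lower bound on the distance between non-neighbors and $\varepsilon_\kappa$ is an assumed bound on inter-agent gradients. In this paper we prove the assumed bound and determine the optimal order of the error. With $l<n$ radars outside the neighborhood, it is $\Theta(l/g^2)$ in general, $\Theta(\sqrt{\min\{l,N\}}/g^2)$ when the cross-correlations come from $N$-dimensional waveforms, and $\Theta(1/g^2)$ when the radars keep a minimum spacing. The upper bounds contain no mixing time, and the last two are uniform in network size. The lower bounds hold for every local estimator. We also show that silencing radars far from the target makes local gradients exact at a small cost in reward. This leads to a decentralized algorithm for the constrained problem whose sample complexity depends on the neighborhood size and mixing time, but not otherwise on $n$.
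\end{abstract}

\section{Introduction}

Scalable methods for networked multi-agent reinforcement learning (MARL) rest on the observation that an agent can ignore distant agents whose influence on it is small \cite{qu2020,qu2022}. Recent work has weakened the conditions under which this influence decays \cite{chakraborty2026}, and has given convergence guarantees for average rewards \cite{zhang2026}, neural critics \cite{wang2026}, and constraints \cite{dai2025}. These analyses are built on exponential decay in graph distance. Radio interference behaves differently: every transmitter enters every reward directly, and its effect decays only as a power of distance.

Suttle, Sharma, and Sadler \cite{suttle2025} brought the localized approach to this setting. They considered $n$ radars that allocate power to detect a target, each rewarded by its signal-to-interference-plus-noise ratio (SINR). Their main theorem bounds the error of a $\kappa$-hop policy gradient by $O(n^2/g^2+n\varepsilon_\kappa)$, where radars more than $\kappa$ hops apart are at distance at least $g$. The constant grows with the mixing time. The quantity $\varepsilon_\kappa$ comes from an assumption on inter-agent gradients, whose proof they left open. To our knowledge this is the best bound available for the model. It is informative only when $g$ grows with $n$, so it does not settle whether a neighborhood of fixed size suffices in a large network.

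We show that such a neighborhood does suffice under either of two physical conditions, and that some condition is necessary. The harm one radar can do to another is proportional to the SINR the second radar achieves. Since the radars share one target and interfere with each other, few of them can achieve a large SINR at once. Our contributions are as follows: (i) we prove the inter-agent gradient assumption of \cite{suttle2025} and reduce the gradient error to $O(n/g^2)$, with no mixing factor; (ii) we reduce it further to $O(\sqrt N/g^2)$ for $N$-dimensional waveforms and arbitrary placement, and to $O(1/g^2)$ for spaced radars and arbitrary cross-correlations; (iii) we prove that all three rates are optimal, and that the fixed-weight critics of \cite{suttle2025} cannot attain the last two; (iv) we give a nearly lossless restriction of the policy class on which local gradients are exact, together with a convergent decentralized algorithm.

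Several of our tools are known. We subtract a counterfactual baseline from a score-function gradient \cite{williams1992}, as with difference rewards \cite{wolpert2001} and as in the truncation arguments of \cite{qu2020,qu2022}. The resulting terms are analogues of interference prices \cite{huang2006}. Conditional critics appear in \cite{qu2022,wang2026}. Inequality \eqref{eq:rank} below is a form of the user-capacity bound of Viswanath, Anantharam, and Tse \cite{viswanath1999} for code-division multiple access. We have not seen its square-root refinement \eqref{eq:sqrt}, or its use for gradient locality, elsewhere.

\section{Problem Formulation}\label{sec:formulation}

We first recall the radar model of \cite{suttle2025}, and then the constrained decision problems built on it.

\subsection{Radar network model}

A set $\mc N$ of $n$ radars at distinct points of $\mathbb R^3$ observes one target. Let $R_i$ be the distance from radar $i$ to the target and $d_{ij}$ the distance between radars $i$ and $j$. The gains of the reflected and direct paths from $i$ to $j$ are
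\begin{equation}
h^\tau_{ij}=\frac{G_tG_r\sigma^{RCS}_{ij}\lambda^2}{(4\pi)^3R_i^2R_j^2},
\qquad
h^d_{ij}=\frac{G_t'G_r'\lambda^2}{(4\pi)^2d_{ij}^2}.
\end{equation}
Here $G_t,G_r,G_t',G_r'>0$ are antenna gains, $\lambda>0$ is the wavelength, and $\sigma^{RCS}_{ij}$ is the target's cross section. When each radar $k$ transmits power $a^k\in[0,\amax]$, the SINR at radar $j$ is
\begin{equation}\label{eq:sinr}
r^j=\frac{h^\tau_{jj}a^j}{I_j},\qquad
I_j=(\sigma^j)^2+\sum_{k\ne j}b_{kj}a^k,\qquad
b_{kj}=c_{kj}\big(h^d_{kj}+h^\tau_{kj}\big),
\end{equation}
where $c_{kj}$ is a cross-correlation coefficient and $c_{jj}=1$. As in the signal model of \cite[Sec.~II-A]{suttle2025}, the receiver noise level $\sigma^j$ does not depend on the transmitted powers.

\subsection{Constrained multi-agent MDP formulations}

The state space is the product of the state spaces of the target and the radars. The local state $s^i$ consists of the states of the target and of radar $i$, including their positions. The noise $\sigma^i$ is a function of $s^i$, while $c_{ij}$ and $\sigma^{RCS}_{ij}$ are functions of $(s^i,s^j)$. As in \cite{suttle2025}, the state is a Markov chain whose transitions do not depend on the powers. At each step radar $i$ measures its reward $r^i(s,a)$ and incurs a bounded cost $c^i(s,a^i)$.

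Radars within distance $R$ are joined in a communication graph, which does not change with the state. Fix $\kappa\ge1$. Let $\Nk i$ be the $\kappa$-hop neighborhood of $i$, including $i$, and let $\Fk i$ be its complement. Put $n_i=|\Fk i|$ and $\bar n=\max_i n_i$.

Given the state, the radars draw their powers independently from policies $\pi^i_{\theta^i}(\cdot\,|\,s^{\mc N_{\kappa_0}(i)})$, where $0\le\kappa_0\le\kappa$ and $\theta^i$ lies in an open set $\Theta^i\subseteq\mathbb R^d$. Write $J_f(\theta)$ for the long-run average of $f(s,a)$, and let $r=\sum_jr^j$. The sum-of-SINRs problem is
\begin{equation}\label{eq:P}
\max_\theta\ J_r(\theta)\quad\text{subject to}\quad
\sum_{j\in\Nk i}J_{c^j}(\theta)\le u^i\quad\text{for all }i\in\mc N.
\tag{$P^{\max}_\kappa$}
\end{equation}
The second problem of \cite{suttle2025} minimizes total cost under the same budgets and the thresholds $J_{r^i}(\theta)\ge\gamma_{\min}$. In both Lagrangians, the part of the gradient that is not local has the form
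\begin{equation}
h^i_\eta=\sum_{j\in\mc N}\eta^j\nabla_{\theta^i}J_{r^j}(\theta),\qquad\eta\in\mathbb R^n.
\end{equation}
For \eqref{eq:P} we have $\eta=\mathbf 1$. For the second problem, $\eta$ collects the multipliers of the thresholds.

\section{Self-limiting interference enables scalability}\label{sec:main}

We begin by recalling the known approximation of $h^i_\eta$. We then bound the SINR that a group of radars can achieve, deduce our error bounds, and show that they are optimal.

\subsection{Network Size Issue}

Let $\psi^i=\nabla_{\theta^i}\log\pi^i_{\theta^i}$ be the score of radar $i$. Unless stated otherwise, $\E$ is the expectation under the stationary state distribution and the policy $\pi_\theta$. Define
\[
Q^j(s,a)=\sum_{t\ge0}\Big(\E\big[r^j(s_t,a_t)\mid s_0=s,\,a_0=a\big]-J_{r^j}(\theta)\Big).
\]
The local critic $\widetilde Q^j$ of \cite{suttle2025} averages $Q^j$ over the states and powers of the radars in $\Fk j$, using an arbitrary fixed probability distribution $w^j$. It gives the estimator
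\[
\widetilde h^i_\eta=\E\Big[\sum_{j\in\Nk i}\eta^j\,\widetilde Q^j\,\psi^i\Big].
\]
Assume that $\norm{\nabla_{\theta^i}J_{r^j}}\le\varepsilon_\kappa$ whenever $j\in\Fk i$. Then, in the notation of Assumptions \ref{as:cover}--\ref{as:score} below, \cite[Thm.~2(iii)]{suttle2025} states that
\begin{equation}\label{eq:old}
\norm{\widetilde h^i_{\mathbf 1}-h^i_{\mathbf 1}}\le\frac{M\bar nL^in_i}{g^2}+n_i\varepsilon_\kappa,
\end{equation}
where $M$ is proportional to $m/(1-\rho)$. Applying the cancellation argument of \cite{qu2020,wang2026} to the value bound of \cite{suttle2025} would replace $\varepsilon_\kappa$ by a term of order $n/g^2$. The total would still be of order $n^2/g^2$.

We use the measured SINRs directly:
\begin{equation}\label{eq:est}
\widehat h^i_\eta=\E\Big[\sum_{j\in\Nk i}\eta^j\,r^j\,\psi^i\Big].
\end{equation}
Each radar already observes its own SINR in the algorithms of \cite{suttle2025}. Sampling \eqref{eq:est} only requires it to send this number to its neighbors in place of a critic value. We will see that \eqref{eq:est} is also the estimator given by the conditional critics
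\[
\overline Q^j=\E\big[Q^j\mid s^{\mc N_{\kappa+\kappa_0}(j)},\,a^{\Nk j}\big].
\]

\subsection{Self-Limitation and Local Gradients}

Assumptions \ref{as:cover}--\ref{as:score} come from \cite{suttle2025}, with the usual differentiability conditions made explicit. They are in force throughout. Assumptions \ref{as:wave} and \ref{as:sep} are optional, and either one removes the dependence on network size. Assumption \ref{as:wave} says that the $c_{ij}$ are the squared correlations of actual signals, and it places no restriction on geometry. In the model of \cite{suttle2025}, the signals are vectors whose length $N$ is the number of pulses. Assumption \ref{as:sep} restricts only the geometry.

\begin{assumption}[Network Coverage]\label{as:cover}
There is $g=g(\kappa,R)\ge1$ such that $d_{ij}\ge g$ in every state whenever $j\in\Fk i$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
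There are positive constants $\bar\sigma^{RCS},\bar c,\smin$ such that, in every state, $R_i\ge1$, $0\le\sigma^{RCS}_{ij}\le\bar\sigma^{RCS}$, $0\le c_{ij}\le\bar c$, and $\sigma^i\ge\smin$.
\end{assumption}

\begin{assumption}[Uniform Ergodicity]\label{as:erg}
There are $m>0$ and $\rho\in(0,1)$ such that, from every initial state, the law of $s_t$ is within total variation distance $m\rho^t$ of the stationary distribution.
\end{assumption}

\begin{assumption}[Bounded Scores]\label{as:score}
Each policy has a positive density, continuously differentiable in $\theta^i$, with respect to a measure that may depend on the observed state but not on $\theta^i$. Moreover, $\norm{\psi^i}\le L^i\le L$.
\end{assumption}

\begin{assumption}[Finite-Dimensional Waveforms]\label{as:wave}
In every state there are unit vectors $y_i\in\mathbb C^N$ with $c_{ij}=|y_i^*y_j|^2$ for all $i,j$.
\end{assumption}

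\begin{assumption}[Minimum Spacing]\label{as:sep}
There are $\delta>0$ and $D\in\{1,2,3\}$ such that, in every state, the radars lie in a $D$-dimensional affine subspace and $d_{ij}\ge\delta$ for all $i\ne j$.
\end{assumption}

Our bounds use the following constants, none of which involves $n$, $m$, or $\rho$:
\begin{gather*}
K_\tau=\frac{G_tG_r\bar\sigma^{RCS}\lambda^2}{(4\pi)^3},\qquad
K_d=\frac{G_t'G_r'\lambda^2}{(4\pi)^2},\qquad
\bar r=\frac{K_\tau\amax}{\smin^2},\\
B=\frac{(K_d+4K_\tau)\amax}{\smin^2},\qquad
H=\max\Big\{\bar r,\frac{4K_\tau}{K_d}\Big\},\qquad
P=\frac{4}{4-D}\Big(1+\frac2\delta\Big)^D.
\end{gather*}
For an integer $l\ge0$ and a range $\varrho\ge1$, define
\begin{align}
\Lambda(l,\varrho)&=\min\big\{\bar r\,l\,\varrho^{-4},\ \ H\min\{l,N\}\,\varrho^{-2},\ \ \bar rP\varrho^{D-4}\big\},\\
\Gamma(l)&=\min\big\{\bar c\,\bar r\,l,\ \ H\sqrt{\min\{l,N\}},\ \ \bar c\,\bar rP\big\}.
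\end{align}
In each minimum, the second entry is included only if Assumption \ref{as:wave} holds, and the third only if Assumption \ref{as:sep} holds. Our first result limits the SINR of any group of radars, whatever powers they use.

\begin{theorem}\label{thm:limit}
Fix a state, a power vector, and a set $\mc U\subseteq\mc N$.
\begin{enumerate}[(i)]
\item If $R_j\ge\varrho\ge1$ for all $j\in\mc U$, then $\sum_{j\in\mc U}r^j\le\Lambda(|\mc U|,\varrho)$.
\item For every $i\in\mc N$, we have $\sum_{j\in\mc U}c_{ij}r^j\le\Gamma(|\mc U|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat the three entries of the minima in turn, taking $\varrho=1$ for part (ii).

\medskip\noindent\textbf{Case 1: no further assumption.}
By \eqref{eq:sinr} and Assumption \ref{as:reg},
\begin{equation}\label{eq:single}
r^j\le\bar rR_j^{-4}.
\end{equation}
Summing over $\mc U$ gives the first entry of both bounds.

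\medskip\noindent\textbf{Case 2: Assumption \ref{as:wave}.}
Radars with zero power contribute nothing, so we remove them from $\mc U$. For $j\in\mc U$, put
\[
p_j=\frac{a^j}{R_j^2}>0,\qquad T_j=\sum_{k\in\mc U}c_{kj}p_k\ge p_j,\qquad q_j=\frac{p_j}{T_j}.
\]
Whenever $R_j,R_k\ge\varrho$, the triangle inequality through the target gives
\begin{equation}\label{eq:triangle}
d_{kj}\le R_k+R_j\le2R_kR_j/\varrho.
\end{equation}
Hence $h^d_{kj}a^k\ge K_d\varrho^2p_k/(4R_j^2)$ for distinct $j,k\in\mc U$. Also $\varrho^2p_j/R_j^2\le\amax$. Keeping only the noise and the direct interference from $\mc U$, we obtain
\[
I_j\ge\frac{\varrho^2}{R_j^2}\Big(\frac{\smin^2}{\amax}\,p_j+\frac{K_d}{4}\sum_{k\in\mc U\setminus\{j\}}c_{kj}p_k\Big)
\ge\frac{\varrho^2K_\tau}{HR_j^2}\,T_j.
\]
Since $h^\tau_{jj}a^j\le K_\tau p_j/R_j^2$, it follows that
\begin{equation}\label{eq:reduce}
r^j\le H\varrho^{-2}q_j.
\end{equation}

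Let $S=\sum_{k\in\mc U}p_ky_ky_k^*$, with pseudoinverse $S^+$. Then $T_j=y_j^*Sy_j$. Since $S\succeq p_jy_jy_j^*$, the vector $y_j$ lies in the range of $S$. Cauchy--Schwarz therefore gives $1\le(y_j^*Sy_j)(y_j^*S^+y_j)$, and so
\begin{equation}\label{eq:rank}
\sum_{j\in\mc U}q_j\le\sum_{j\in\mc U}p_j\,y_j^*S^+y_j=\operatorname{tr}(S^+S)=\operatorname{rank}S\le\min\{|\mc U|,N\}.
\end{equation}
With \eqref{eq:reduce}, this gives the second entry in (i).

For (ii), let $Z=\sum_{j\in\mc U}q_jy_jy_j^*$. Using $2/(T_jT_k)\le T_j^{-2}+T_k^{-2}$ and $c_{jk}=c_{kj}$, we bound its Frobenius norm by
\[
\norm Z_F^2=\sum_{j,k\in\mc U}\frac{c_{jk}p_jp_k}{T_jT_k}
\le\sum_{j\in\mc U}\frac{p_j}{T_j^2}\sum_{k\in\mc U}c_{jk}p_k=\sum_{j\in\mc U}q_j.
\]
By \eqref{eq:rank}, for every $i\in\mc N$,
\begin{equation}\label{eq:sqrt}
\sum_{j\in\mc U}c_{ij}q_j=y_i^*Zy_i\le\norm Z_F\le\sqrt{\min\{|\mc U|,N\}}.
\end{equation}
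With \eqref{eq:reduce}, this gives the second entry in (ii).

\medskip\noindent\textbf{Case 3: Assumption \ref{as:sep}.}
Let $x_j$ be the position of radar $j$ and let $x\in\mathbb R^3$. Radars within distance $t\ge1$ of $x$ are also within distance $t$ of its projection onto their subspace. The $D$-dimensional open balls of radius $\delta/2$ around them are disjoint. Comparing volumes, there are at most $(1+2t/\delta)^D\le(1+2/\delta)^Dt^D$ such radars. Writing $v^{-4}=\int_v^\infty4t^{-5}\,dt$, we find
\begin{equation}\label{eq:pack}
\sum_{j:\,|x_j-x|\ge\varrho}|x_j-x|^{-4}\le\Big(1+\frac2\delta\Big)^D\int_\varrho^\infty4t^{D-5}\,dt=P\varrho^{D-4}.
\end{equation}
Taking $x$ to be the target's position and applying \eqref{eq:single} gives the third entry of both bounds.
\end{proof}

In particular, $J_r(\theta)\le\Lambda(n,1)$. One consequence is that the thresholds $J_{r^i}\ge\gamma_{\min}$ are infeasible once $n\gamma_{\min}>\Lambda(n,1)$. We now use Theorem \ref{thm:limit} to prove our main result.

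\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:cover}--\ref{as:score} hold. Fix $\theta$, $i\in\mc N$, and $\eta\in\mathbb R^n$.
\begin{enumerate}[(i)]
\item For every $j\in\Fk i$,
\[
\norm{\nabla_{\theta^i}J_{r^j}(\theta)}\le\frac{B\bar cL^iJ_{r^j}(\theta)}{g^2}\le\frac{B\bar c\,\bar rL^i}{g^2}.
\]
\item The estimator \eqref{eq:est} is unchanged if each $r^j$ is replaced by $\overline Q^j$, and it satisfies
\begin{equation}\label{eq:main}
\norm{\widehat h^i_\eta-h^i_\eta}\le\frac{BL^i\,\Gamma(n_i)}{g^2}\,\norm\eta_\infty.
\end{equation}
\item Under Assumption \ref{as:sep}, the error over the whole network satisfies
\[
\Big(\sum_{k\in\mc N}\norm{\widehat h^k_\eta-h^k_\eta}^2\Big)^{1/2}\le B\bar c\,\bar rLP^{3/2}\,g^{D/2-2}\,\norm\eta_\infty.
\]
\item For any fixed weights $w^j$, the estimator of \cite{suttle2025} satisfies
\[
\norm{\widetilde h^i_\eta-h^i_\eta}\le\frac{B\bar cL^i\,\bar n\,\Lambda(n,1)}{g^2}\,\norm\eta_\infty.
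\]
\item If only the target's state varies, then for every $j$,
\[
\E\big[(\overline Q^j-Q^j)^2\big]^{1/2}\le B\bar c\,\bar r\,\sqrt{n_j}\,g^{-2}.
\]
Under Assumption \ref{as:sep}, the factor $\sqrt{n_j}\,g^{-2}$ may be replaced by $\sqrt P\,g^{D/2-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The stationary state distribution does not depend on $\theta$, and $J_f=\E[f]$ for every bounded $f$. Assumption \ref{as:score} gives $\pi^i_{\vartheta}\le e^{L\norm{\vartheta-\theta^i}}\pi^i_{\theta^i}$ for $\vartheta$ near $\theta^i$, so we may differentiate under the integral. Thus
\begin{equation}\label{eq:score}
\nabla_{\theta^i}J_f=\E[f\psi^i],\qquad\E\big[\psi^i\mid s,(a^k)_{k\ne i}\big]=0.
\end{equation}
The initial powers do not affect later states, so
\begin{equation}\label{eq:split}
Q^j(s,a)=r^j(s,a)+U^j(s),
\end{equation}
where $U^j$ is bounded by Assumption \ref{as:erg}. By \eqref{eq:score}, every bounded function of the state alone has zero expectation against $\psi^i$.

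For $k\ne j$, inequality \eqref{eq:triangle} with $\varrho=1$ gives $h^\tau_{kj}\le4K_\tau/d_{kj}^2$. Hence
\begin{equation}\label{eq:gain}
\frac{\amax b_{kj}}{\smin^2}\le\frac{Bc_{kj}}{d_{kj}^2}.
\end{equation}
Let $r^j_{[k]}$ be the value of $r^j$ when $a^k$ is replaced by $\amax$. Then
\begin{equation}\label{eq:diff}
0\le r^j-r^j_{[k]}=r^j\,\frac{b_{kj}(\amax-a^k)}{I_j+b_{kj}(\amax-a^k)}\le\frac{Bc_{kj}\,r^j}{d_{kj}^2}.
\end{equation}
Since $r^j_{[k]}$ does not depend on $a^k$, \eqref{eq:score} and \eqref{eq:diff} yield
\begin{equation}\label{eq:pair}
\norm{\nabla_{\theta^k}J_{r^j}}=\norm{\E\big[(r^j-r^j_{[k]})\psi^k\big]}\le BL^k\,\E\Big[\frac{c_{kj}\,r^j}{d_{kj}^2}\Big].
\end{equation}

\medskip\noindent\textbf{Part (i).}
Apply \eqref{eq:pair} with $k=i$, and use $d_{ij}\ge g$, $c_{ij}\le\bar c$, and $r^j\le\bar r$.

\medskip\noindent\textbf{Part (ii).}
If $j\in\Nk i$, then $\psi^i$ is a function of the variables on which $\overline Q^j$ is conditioned. By the tower property, \eqref{eq:split}, and \eqref{eq:score},
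\[
\E[\overline Q^j\psi^i]=\E[Q^j\psi^i]=\E[r^j\psi^i]=\nabla_{\theta^i}J_{r^j}.
\]
This proves the first claim and shows that the neighbors contribute no error. For the other radars, \eqref{eq:pair} gives
\begin{equation}\label{eq:tail}
\norm{\widehat h^i_\eta-h^i_\eta}\le BL^i\norm\eta_\infty\,\E\Big[\sum_{j\in\Fk i}\frac{c_{ij}\,r^j}{d_{ij}^2}\Big].
\end{equation}
Now use $d_{ij}\ge g$ and Theorem \ref{thm:limit}(ii) with $\mc U=\Fk i$.

\medskip\noindent\textbf{Part (iii).}
By \eqref{eq:tail}, Minkowski's inequality, and the symmetry of the neighbor relation, the left side is at most
\[
B\bar cL\norm\eta_\infty\,\E\Big[\sum_{j\in\mc N}r^j\Big(\sum_{k\in\Fk j}d_{kj}^{-4}\Big)^{1/2}\Big].
\]
The inner sum is at most $Pg^{D-4}$, by \eqref{eq:pack} with $x=x_j$. Theorem \ref{thm:limit}(i) gives $\sum_jr^j\le\bar rP$.

\medskip\noindent\textbf{Part (iv).}
Let $\widetilde r^j$ be the $w^j$-average of $r^j$. By \eqref{eq:split}, the difference $\widetilde Q^j-\widetilde r^j$ depends only on the state, so
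\begin{equation}\label{eq:fixed}
\E[\widetilde Q^j\psi^i]=\E[\widetilde r^j\psi^i].
\end{equation}
Changing the states and powers of the radars in $\Fk j$ affects $r^j$ only through their contribution to $I_j$. By \eqref{eq:gain}, this contribution always lies in $[0,\smin^2B\bar c\bar n/g^2]$. Replacing $I_j$ by $I_j'\ge\smin^2$ changes $r^j$ by $r^j|I_j-I_j'|/I_j'$. Therefore
\[
|\widetilde r^j-r^j|\le B\bar c\,\bar n\,r^j/g^2.
\]
Each $j\in\Nk i$ thus contributes an error of at most $|\eta^j|B\bar cL^i\bar nJ_{r^j}/g^2$. By part (i), so does each $j\in\Fk i$, because $\bar n\ge1$ if such a $j$ exists. Sum over $j$ and use $J_r\le\Lambda(n,1)$.

\medskip\noindent\textbf{Part (v).}
Here $s^j$ determines $s$. By \eqref{eq:split}, the mean squared error is the expected conditional variance of $r^j$ given $(s,a^{\Nk j})$. Under this conditioning the remaining powers are independent.

We use the Efron--Stein inequality \cite[Thm.~3.1]{boucheron2013}: if $X$ is a square-integrable function of independent variables and $X_k$ is one that omits the $k$th variable, then $\operatorname{Var}X\le\sum_k\E(X-X_k)^2$. Take $X=r^j$ and $X_k=r^j_{[k]}$. By \eqref{eq:diff}, the conditional variance is at most $(B\bar c\,\bar r)^2\sum_{k\in\Fk j}d_{kj}^{-4}$. This sum is at most $n_jg^{-4}$. Under Assumption \ref{as:sep} it is also at most $Pg^{D-4}$, by \eqref{eq:pack}.
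\end{proof}

Part (i) proves the inter-agent gradient assumption of \cite{suttle2025}, with $\varepsilon_\kappa=B\bar c\,\bar rL/g^2$. Part (ii) replaces \eqref{eq:old} by $O(n_i/g^2)$ without further hypotheses. Under Assumption \ref{as:wave} or \ref{as:sep}, it shows that a distance $g$ of order $\epsilon^{-1/2}$ gives accuracy $\epsilon$ in a network of any size. Under either assumption, part (iv) also removes a factor of $n$ from \eqref{eq:old} for the original estimator.

We neither use nor reprove the uniform bound on $|\widetilde Q^j-Q^j|$ from \cite{suttle2025}. The term $U^j$ cancels from every gradient, which is why no mixing time appears. Costs need no approximation, since \eqref{eq:score} gives $\nabla_{\theta^i}J_{c^j}=0$ for $j\ne i$.

\subsection{Optimality of the Bounds}

Call an estimator at radar $i$ \emph{local} if it has no access to the noise levels, rewards, or value functions of the radars in $\Fk i$. It may be randomized. It may use everything else, including all gains, all policies, and the entire history of states and powers in the network. Both $\widehat h^i_\eta$ and $\widetilde h^i_\eta$ are local.

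\begin{theorem}\label{thm:lower}
Normalize $\amax=\smin=K_d=K_\tau=\bar c=L=1$. There is an absolute constant $c_0>0$ for which the following hold.
\begin{enumerate}[(i)]
\item Let $\kappa,l,N\ge1$ be integers and let $R\ge1$. Consider connected networks satisfying Assumptions \ref{as:cover}--\ref{as:score} with $g=\kappa R$ and $n_i=l$. The worst-case expected error of every local estimator of $h^i_{\mathbf 1}$ is at least
\begin{itemize}
\item $c_0\,l/g^2$ over all such networks;
\item $c_0\sqrt{\min\{l,N\}}/g^2$ over those satisfying Assumption \ref{as:wave};
\item $c_0/g^2$ over those satisfying Assumption \ref{as:sep} with $\delta=1/4$, for each $D$.
\end{itemize}
\item For every $\kappa\ge1$, there is a network of $(2\kappa+1)^2$ radars satisfying Assumptions \ref{as:cover}--\ref{as:sep}, with $g=(\kappa+1)/\sqrt2$, $N=\delta=1$, and $D=2$, in which some radar $i$ has $\|\widetilde h^i_{\mathbf 1}-h^i_{\mathbf 1}\|\ge1/80$ for every choice of fixed weights.
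\end{enumerate}
\end{theorem}

\begin{proof}
In both parts $h^\tau_{jk}=R_j^{-2}R_k^{-2}$, and radar $i$ is labeled $0$. Radars other than $0$ use deterministic policies, whose scores are zero. A radar is \emph{silent} if its power is zero.

\medskip\noindent\textbf{Part (i).}
We construct two single-state networks that a local estimator cannot distinguish. Put radars $t=0,\dots,\kappa$ at $(tR,0,0)$ and the target at $(\kappa R,0,-1)$. For an integer $K\ge1$ chosen below, let $k=\lceil K^{1/3}\rceil$. Place a cluster $\mc C$ of $K$ radars in the cube
\[
[\kappa R+\tfrac14,\kappa R+\tfrac12]\times[0,\tfrac14]^2,
\]
on a $k\times k\times k$ grid with spacing $1/(4k)$ and corner $(\kappa R+\frac14,0,0)$.

Radars in the cube are adjacent to each other and to radar $\kappa$, but not to radars $0,\dots,\kappa-1$. So the only pairs more than $\kappa$ hops apart consist of radar $0$ and a radar $j$ in the cube. For these pairs, $g\le d_{0j}\le2g$ and $1\le R_j^2\le2$.

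Radars $1,\dots,\kappa$ are silent, and those in $\mc C$ transmit power $1$. Radar $0$ transmits power $1$ with probability $1/(1+e^{-\theta^0})$ and is otherwise silent. We evaluate at $\theta^0=0$. The noise power is $v$ in $\mc C$ and $1$ elsewhere. The two networks have $v=1$ and $v=2$, and everything available to a local estimator has the same law in both.

We will choose $c_{jj'}\le1/K$ for distinct $j,j'\in\mc C$. At most $26t^2$ grid points are exactly $t$ steps from a given one in the maximum norm, and $k^3\le8K$. The interference $X_j$ at $j\in\mc C$ from the rest of $\mc C$ therefore satisfies
\[
X_j\le\frac1K\Big(\sum_{t=1}^k26t^2\,\frac{16k^2}{t^2}+K\Big)\le3329.
\]
Comparing the two actions of radar $0$ gives
\[
\frac{\partial J_{r^j}}{\partial\theta^0}=-\frac14\,h^\tau_{jj}\,b_{0j}\,\phi_j(v),\qquad
\phi_j(v)=\frac1{(v+X_j)(v+X_j+b_{0j})}.
\]
Here $h^\tau_{jj}\ge1/4$ and $c_{0j}/(4g^2)\le b_{0j}\le2$. Since $\phi_j(2)\le\phi_j(1)(1+X_j)/(2+X_j)$,
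\[
\phi_j(1)-\phi_j(2)\ge\frac{\phi_j(1)}{2+X_j}\ge3332^{-3}.
\]
Rewards outside $\mc C$ do not depend on $v$. The two values of $h^0_{\mathbf 1}$ thus differ by at least
\[
\frac{1}{64\cdot3332^3\,g^2}\sum_{j\in\mc C}c_{0j}.
\]
By the triangle inequality, the expected error is at least half of this in one of the two networks. It remains to choose $K$ and the coefficients.

\smallskip\noindent\textbf{Case 1: no further assumption.}
Take $K=l$. Set $c_{0j}=c_{j0}=1$ for $j\in\mc C$, and set all other off-diagonal coefficients to zero. Then $\sum_{j\in\mc C}c_{0j}=l$.

\smallskip\noindent\textbf{Case 2: Assumption \ref{as:wave}.}
Take $K=\max\{1,\min\{l,N-1\}\}\ge\frac12\min\{l,N\}$, and add $l-K$ silent radars at other points of the cube. For orthonormal vectors $e_0$ and $(e_j)_{j\in\mc C}$, set
\[
y_j=K^{-1/4}e_0+(1-K^{-1/2})^{1/2}e_j\qquad(j\in\mc C).
\]
Give every other radar the waveform $e_0$. These vectors span one dimension if $K=1$, and at most $K+1\le N$ dimensions otherwise. We have $c_{jj'}=1/K$ for distinct $j,j'\in\mc C$, and $\sum_{j\in\mc C}c_{0j}=\sqrt K$.

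\smallskip\noindent\textbf{Case 3: Assumption \ref{as:sep}.}
Take $K=1$, with coefficients as in Case 1. Continue the line beyond the radar in $\mc C$ with $l-1$ silent radars at spacing $R$. The graph is now a path in which one edge has length $1/4$ and the rest have length $R$. Assumptions \ref{as:cover} and \ref{as:sep} hold, and $\sum_{j\in\mc C}c_{0j}=1$.

\medskip\noindent\textbf{Part (ii).}
Place the radars on $\{0,\dots,2\kappa\}^2\times\{0\}$, with radar $0$ at the origin, and take $R=1$. Hop distance equals $\ell_1$ distance, so the stated $g$ is valid. Set all coefficients and noise levels to $1$. The target is at $(0,0,1)$. Its state includes a fair bit $x$, redrawn independently at each step, that affects no gain.

Radars in $\Fk0$ transmit power $x$, and those in $\Nk0\setminus\{0\}$ are silent. Radar $0$ has one parameter $\theta^0_x$ for each value of $x$. It transmits power $1$ with probability $1/(1+e^{-\theta^0_x})$ and is otherwise silent. We evaluate at $\theta^0=(0,0)$.

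Silent radars have $\widetilde r^j=0$. Because the weights are fixed, $\widetilde r^0$ does not depend on $x$. By \eqref{eq:fixed}, the two coordinates of $\widetilde h^0_{\mathbf 1}$ are equal.

The coordinate $x=0$ of $h^0_{\mathbf 1}$ is $\frac12\cdot\frac14=\frac18$. When $x=1$, the $\kappa(2\kappa+1)$ radars with first coordinate above $\kappa$ all transmit, each at squared distance at most $8\kappa^2$ from the origin. Hence $I_0\ge5/4$. Transmission by radar $0$ cannot increase any other reward, so the coordinate $x=1$ is at most $\frac18\cdot\frac45=\frac1{10}$. One coordinate of the error is therefore at least $\frac12(\frac18-\frac1{10})=\frac1{80}$ in absolute value.
\end{proof}

For fixed physical constants, part (i) shows that \eqref{eq:main} has the optimal dependence on $n_i$, $N$, and $g$. In particular, Assumptions \ref{as:cover}--\ref{as:score} alone cannot give a bound uniform in $n$. Part (ii) shows that the change of estimator is also necessary. On those grids the fixed-weight error stays above a constant, while the error of \eqref{eq:est} is $O(\kappa^{-2})$.

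\section{Algorithms}\label{sec:algorithms}

The error in Theorem \ref{thm:lower}(i) is caused by a radar that transmits far from the target, where it gains little. We first show that forbidding such transmissions removes the error. We then give an algorithm for \eqref{eq:P} over the restricted policies. Throughout this section we assume $g\ge2$, $0\le c^i\le1$, and $c^i(s,0)=0$. The cost $c^i=a^i/\amax$ is an example.

\subsection{Range Gating}

Let $\mc V(s)=\{i:R_i<g/2\}$. Under the \emph{gated} version of $\pi_\theta$, radar $i$ follows $\pi^i_{\theta^i}$ when $i\in\mc V(s)$ and is silent otherwise. Each radar can apply this rule from its own local state. Gated policies satisfy Assumption \ref{as:score}, with $\psi^i=0$ for $i\notin\mc V(s)$. We write $J^\circ_f$ for their long-run averages.

\begin{theorem}\label{thm:gate}
For every $\theta$, the following hold.
\begin{enumerate}[(i)]
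\item Under the gated policy, $\widehat h^i_\eta=h^i_\eta$ for all $i$ and $\eta$.
\item We have $J^\circ_r(\theta)\ge J_r(\theta)-\Lambda(n,g/2)$, and $J^\circ_{c^i}(\theta)\le J_{c^i}(\theta)$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (i).}
If $i,j\in\mc V(s)$, then $d_{ij}\le R_i+R_j<g$. By Assumption \ref{as:cover},
\begin{equation}\label{eq:clique}
\mc V(s)\subseteq\Nk i\qquad\text{for every }i\in\mc V(s).
\end{equation}
The product $r^j\psi^i$ vanishes unless $i,j\in\mc V(s)$. It therefore vanishes for all $j\in\Fk i$, and \eqref{eq:score} gives the claim.

\medskip\noindent\textbf{Part (ii).}
Draw powers from the original policy and then silence the radars outside $\mc V(s)$. No cost increases, and no reward in $\mc V(s)$ decreases. By Theorem \ref{thm:limit}(i), the original rewards outside $\mc V(s)$ sum to at most $\Lambda(n,g/2)$. Now take expectations.
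\end{proof}

Gating thus preserves feasibility in \eqref{eq:P} and lowers its optimal value by at most $\Lambda(n,g/2)$. This loss in total reward is $O(N/g^2)$ under Assumption \ref{as:wave}, and $O(1/g^2)$ for spaced radars in a plane.

\subsection{Sum-of-SINRs Maximization}

Let $W=\max_i|\Nk i|$. Define the constraint functions and the Lagrangian of the gated problem by
\[
G^i(\theta)=\sum_{j\in\Nk i}J^\circ_{c^j}(\theta)-u^i,\qquad
\mc L(\theta,\nu)=J^\circ_r(\theta)-\nu^TG(\theta).
\]
Algorithm \ref{alg:main} performs stochastic gradient ascent on the penalized objective
\[
F(\theta)=J^\circ_r(\theta)-\tfrac\beta2\norm{G(\theta)_+}^2,
\]
where $(\cdot)_+$ is the coordinatewise positive part. As in \cite{lin2019}, a feasible starting point takes the place of a constraint qualification. The ascent analysis is standard \cite{ghadimi2013}. Gating is what removes the bias and keeps $n$ out of the constants.

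\begin{algorithm}[t]
\caption{Gated SINR Maximization with Cost Constraints}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} feasible $\theta_0$, stepsize $\alpha$, penalty $\beta$, iteration count $T$, batch length $T_b$
\FOR{$t=0,\dots,T-1$, at all radars $i$ in parallel}
\STATE run the gated policy with parameter $\theta^i_t$ for $T_b$ steps, exchanging states, rewards, and costs within $\Nk i$
\STATE let $\widehat\xi^i$, $\widehat\zeta^i$, $\widehat z^i$ be the batch averages of $\sum_{j\in\Nk i}r^j\psi^i$, of $c^i\psi^i$, and of $\sum_{j\in\Nk i}c^j$
\STATE set $\widehat\nu^i=\beta(\widehat z^i-u^i)_+$ and exchange it within $\Nk i$
\STATE set $v^i=\widehat\xi^i-\widehat\zeta^i\sum_{j\in\Nk i}\widehat\nu^j$ and $\theta^i_{t+1}=\theta^i_t+\alpha v^i$
\ENDFOR
\RETURN $\bar\theta$, drawn uniformly from $\theta_0,\dots,\theta_{T-1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:conv}
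Suppose that $\Theta^i=\mathbb R^d$, that the log densities are twice continuously differentiable with $\norm{\nabla_{\theta^i}\psi^i}\le L'$, and that $G(\theta_0)\le0$. Let $\epsilon\in(0,1]$ and $\tau=1+m/(1-\rho)$. The parameters of Algorithm \ref{alg:main} can be chosen so that it uses at most $C\tau\epsilon^{-10}$ time steps and, with $\bar\nu=\beta G(\bar\theta)_+$,
\[
\E\norm{\nabla_\theta\mc L(\bar\theta,\bar\nu)}^2\le\epsilon^2,\qquad
\E\norm{G(\bar\theta)_+}^2\le\epsilon^2.
\]
Here $C$ depends only on $W,\bar r,L,L'$. The expectations are over the run of the algorithm, and the norms are Euclidean norms over the whole network.
\end{theorem}

\begin{proof}
We let $C$ change from line to line and take $\beta\ge1$. Let $A$ be the symmetric matrix with $A_{ij}=1$ if $j\in\Nk i$ and $A_{ij}=0$ otherwise. Its operator norm is at most $W$. Write $\mathbf c=(c^i)_i$ and $\psi=(\psi^i)_i$, so that $G=\E[A\mathbf c]-u$.

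\medskip\noindent\textbf{Step 1: smoothness.}
By \eqref{eq:clique}, $|\mc V(s)|\le W$. Hence $r$, $\norm{A\mathbf c}$, $\norm\psi$, and the operator norm of $\nabla\psi$ are at most $C$. Take $f=r$, or $f=x^TA\mathbf c$ for a unit vector $x$. Then
\[
\nabla\E[f]=\E[f\psi],\qquad\nabla^2\E[f]=\E\big[f(\psi\psi^T+\nabla\psi)\big]
\]
both have norm at most $C$. So $\nabla J^\circ_r$, $G$, and the Jacobian $\nabla G$ are $C$-Lipschitz. Feasibility of $\theta_0$ implies $u\ge0$, whence $\norm{G_+}\le C$. It follows that
\[
\nabla F=\nabla J^\circ_r-\beta(\nabla G)^TG_+
\]
is $\ell$-Lipschitz with $\ell=C\beta$. Note that $\nabla F(\theta)=\nabla_\theta\mc L(\theta,\nu)$ at $\nu=\beta G(\theta)_+$.

\medskip\noindent\textbf{Step 2: sampling error.}
Condition on the past at the start of a batch. Let $X(s,a)$ be vector valued with $\norm X\le C$, and let $Y_k$ be its $k$th sample minus its stationary mean. For $k'>k$, Assumption \ref{as:erg} shows that the mean of $Y_{k'}$, given the history through step $k$, has norm at most $2Cm\rho^{k'-k}$. Also $\norm{Y_k}\le2C$. Expanding the square, the batch average has mean squared error at most $8C^2\tau/T_b$.

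Since $|\mc V(s)|\le W$, this applies to the stacked vectors $\widehat\xi,\widehat\zeta,\widehat z$. Call their stationary means $\xi,\zeta,z$. By Theorem \ref{thm:gate}(i) and \eqref{eq:score}, $\nabla_{\theta^i}F=\xi^i-(A\nu)^i\zeta^i$. Therefore
\[
v^i-\nabla_{\theta^i}F=(\widehat\xi^i-\xi^i)-\big(A(\widehat\nu-\nu)\big)^i\,\widehat\zeta^i-(A\nu)^i(\widehat\zeta^i-\zeta^i).
\]
We have $\norm{\widehat\nu-\nu}\le\beta\norm{\widehat z-z}$, $\|\widehat\zeta\|\le C$, and $\norm\nu\le C\beta$. Hence $\E\norm{v-\nabla F}^2\le C\beta^2\tau/T_b$. We take $T_b=\lceil2C\beta^2\tau/\epsilon^2\rceil$, so that this is at most $\epsilon^2/2$.

\medskip\noindent\textbf{Step 3: ascent.}
Let $\Lambda_0=\max\{1,W\bar r\}$, so that $F\le J^\circ_r\le\Lambda_0$. Set
\[
\beta=4\Lambda_0/\epsilon^2,\qquad\alpha=1/\ell,\qquad T=\lceil4\ell\Lambda_0/\epsilon^2\rceil.
\]
By smoothness,
\[
F(\theta_{t+1})\ge F(\theta_t)+\frac1{2\ell}\Big(\norm{\nabla F(\theta_t)}^2-\norm{v-\nabla F(\theta_t)}^2\Big).
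\]
Summing over $t$ and using $F(\theta_0)\ge0$ gives
\[
\E\norm{\nabla F(\bar\theta)}^2\le2\ell\Lambda_0/T+\epsilon^2/2\le\epsilon^2.
\]
For $t\le T-1$, the same inequality gives $\E F(\theta_t)\ge-t\epsilon^2/(4\ell)\ge-\Lambda_0$. Thus $\frac\beta2\E\norm{G(\theta_t)_+}^2\le2\Lambda_0$, which proves the second claim. Finally, $T\le C\epsilon^{-4}$ and $T_b\le C\tau\epsilon^{-6}$.
\end{proof}

\begin{remark}
The multiplier $\bar\nu^i$ is nonnegative and vanishes whenever constraint $i$ holds. Theorem \ref{thm:conv} is therefore an approximate first-order guarantee for the gated problem, valid for arbitrarily small $\epsilon$ at fixed $\kappa$. It does not assert global optimality or a bound on the multipliers that is uniform in $\epsilon$. We have not optimized the exponent of $\epsilon$.
\end{remark}

\section{Conclusion}

We have determined the optimal order of the error of local policy gradients in the radar model of \cite{suttle2025}, and proved the inter-agent gradient bound assumed there. Finite-dimensional waveforms or a minimum spacing make the error uniform in network size, and range gating removes it at a small cost in reward. Our proofs use a single shared target and dynamics that do not depend on the powers. Networks whose number of targets grows with $n$, and radars that also control their motion, remain to be treated.

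\end{document}
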